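# Attainable covariance matrices of vector autoregressive estimators with white noise innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the innovations of a vector autoregression are only white noise, the covariance matrix of the least squares or post-selection estimator involves their fourth cumulants. This paper determines which matrices can occur when the coefficients and the innovation covariance are fixed. The answer depends on the bipartite graph that joins each equation to its regressors.

White noise produces every positive definite matrix, even if any $K$ consecutive innovations are i.i.d. normal. Martingale differences produce a real version of the cone of separable quantum states, and the two sets have the same closure exactly when the graph is a forest. Innovations with memory $q$, stationary or not, yield only mixtures of matrices of rank $O(q)$. The memory needed to approximate every covariance matrix to a fixed accuracy is of the order of the maximum average degree. Finally, under moment and dependence bounds that are uniform in the dimension, the covariance matrix is unrestricted if and only if the degrees are bounded.

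**Key words:** Vector autoregression, White noise, Martingale difference, Post-selection estimation, Long-run covariance, Schmidt number.

## 1 Introduction

Consider the VAR($p$) model
$$x_t=\sum_{i=1}^pA_ix_{t-i}+\epsilon_t,\qquad x_t,\epsilon_t\in\mathbf R^d,\quad t\in\mathbf Z,\tag{1}$$
with white noise innovations: $\mathbf E\epsilon_t=0$ and $\mathbf E\epsilon_s\epsilon_t^\top=\Sigma\,1\{s=t\}$. For i.i.d. innovations, the $A_i$ and $\Sigma$ determine the asymptotic covariance matrix of least squares. Zhang (2023) studies a sparse model whose innovations may be dependent and non-stationary. The covariance matrix $\Lambda$ of the post-selection estimator then depends on fourth cumulants, and is estimated by a wild bootstrap with correlated multipliers.

That method treats $\Lambda$ as a matrix without structure. We ask whether it really has none: **given the $A_i$ and $\Sigma$, which matrices can $\Lambda$ be?**

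There is a reason to expect structure, since the score is a sum of rank-one matrices. Moreover, all innovations simulated by Zhang (2023) are martingale differences, so it is not evident that general white noise produces anything new. The following example shows that it does.

**Example 1.** Let $d=2$, $p=1$ and $A_1=0$, and estimate all four coefficients. The score is $Z=T^{-1/2}\sum_t\epsilon_{t-1}\epsilon_t^\top$. Writing $a\wedge b=a_1b_2-a_2b_1$, the Cauchy–Binet formula gives
$$\operatorname{Cov}(Z_{11},Z_{22})-\operatorname{Cov}(Z_{12},Z_{21})=\mathbf E\det Z=\frac1T\sum_{s<t}\mathbf E(\epsilon_{s-1}\wedge\epsilon_{t-1})(\epsilon_s\wedge\epsilon_t).$$
For martingale differences every term is zero, whatever the conditional heteroskedasticity.

Now let $\epsilon_t=g_t+u_tg_{t-1}$. Here the $g_t$ are i.i.d. $N(0,I_2)$, and $u_t=\sigma_t+\sigma_{t-1}$ for independent random signs $\sigma_t$. This is white noise. Given the signs, the term indexed by $(s,t)$ has mean $2u_su_t$, so $\mathbf E\det Z\to2$. No martingale difference sequence has this limit covariance.

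**Related literature:** Romano and Thombs (1996) gave scalar white noises whose sample autocorrelations have variances far from the i.i.d. values. Francq and Raïssi (2007) and Boubacar Mainassara and Francq (2011) derived sandwich formulas for vector models. In high dimension, Krampe et al. (2021) assume i.i.d. innovations, Masini et al. (2022) and Kock et al. (2024) assume martingale differences, and Adamek et al. (2023) allow near-epoch dependence.

The range of validity of particular resampling schemes was studied by Gonçalves and Kilian (2004), Kreiss et al. (2011) and Brüggemann et al. (2016). Fragkeskou and Paparoditis (2018) enlarged that range by tuning the pseudo-innovations. We know of no earlier description of the set of possible covariance matrices.

The cones that we obtain are known elsewhere. Over the complex field they are the separable states (Werner, 1989) and the states of bounded Schmidt number (Terhal and Horodecki, 2000). For the real case see Choi (1975) and Caves et al. (2001). The determinant identity in Example 1 is familiar from the theory of laminates (Müller, 1999), and the role of cycles in rank-one completion is classical (Cohen et al., 1989).

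**Our contribution:** Join each equation of (1) to the regressors used in it. Three properties of this graph decide when the covariance matrix is unrestricted.

| Innovations | The covariance is unrestricted when, and only when | Result |
|---|---|---|
| White noise, fixed $d$ | always | Theorem 2 |
| Martingale differences, fixed $d$ | the graph is a forest | Theorem 2 |
| White noise with memory $q$ | $q$ is at least of the order of the maximum average degree | Theorem 3 |
| Uniformly short range dependent white noise | the maximum degree is bounded | Theorem 4 |

The third row concerns approximation to a fixed entrywise accuracy. Its lower bound rests on an exact low-rank representation of the covariance matrix, valid at every sample size and without stationarity (Theorem 1).

**The structure of the remaining parts:** Section 2 defines the cones and a construction of white noise. Section 3 gives the low-rank representation, and Section 4 the main results. Section 5 works out examples, and Section 6 concludes. The proofs are in the appendices.

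**Notation:** For a matrix, $|\cdot|_2$, $|\cdot|_F$, $|\cdot|_{L_1}$ and $|\cdot|_\infty$ are the spectral, Frobenius, maximum row sum and maximum entry norms. We write $\Gamma_{\mathcal B}$ for a principal submatrix and $\preceq$ for the positive semidefinite order. Further, $\|X\|_m=(\mathbf E|X|^m)^{1/m}$, and $\operatorname{ri}$ is the relative interior. The constant $C$ may differ between occurrences.

## 2 Setting and methodology

Throughout, $\Sigma$ is positive definite and $\sup_t\mathbf E|\epsilon_t|^4<\infty$. The companion matrix $\mathbb A$ of (1) has spectral radius less than one. Let $\Psi_k$ consist of the first $d$ columns of $\mathbb A^k$, and put
$$z_t=(x_t^\top,\dots,x_{t-p+1}^\top)^\top=\sum_{k\ge0}\Psi_k\epsilon_{t-k},\qquad \Gamma=\mathbf Ez_tz_t^\top.$$

Equation $l$ is fitted by least squares on a set $\mathcal B_l\subseteq\{1,\dots,pd\}$ that contains its relevant regressors. If $\mathcal B_l$ contains nothing else, this is the post-selection estimator of Zhang (2023) on the event of correct selection. If it contains every regressor, this is ordinary least squares.

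The nonempty set $\mathcal E=\{(j,l):j\in\mathcal B_l\}$ is a bipartite graph between regressors and equations. Let $\bar\mu$ be its maximum degree and $\mu$ the largest average degree of a subgraph. Then $1\le\mu\le\bar\mu$.

For $X\in\mathbf R^{pd\times d}$, let $X_{\mathcal E}\in\mathbf R^{\mathcal E}$ be the vector of its entries on $\mathcal E$. Define
$$Z_T=\frac1{\sqrt T}\sum_{t=p+1}^Tz_{t-1}\epsilon_t^\top,\qquad \Omega_T=\operatorname{Cov}\big((Z_T)_{\mathcal E}\big),\qquad \Lambda_T=F\Omega_TF,$$
where $F=\operatorname{diag}(\Gamma_{\mathcal B_1}^{-1},\dots,\Gamma_{\mathcal B_d}^{-1})$. The matrix $\Lambda_T$ is the covariance in the Gaussian approximation of Zhang (2023, Theorem 3). For a given process, $\Omega$ and $\Lambda$ denote the limits as $T\to\infty$.

Since $F$ is invertible and is determined by the $A_i$ and $\Sigma$, it suffices to describe $\Omega$. For i.i.d. innovations it equals $\Omega_0=(\Gamma\otimes\Sigma)_{\mathcal E}$, the matrix with entries $\Gamma_{jj'}\Sigma_{ll'}$.

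**Definition 1 (Rank cones).** $\mathcal K_r$ is the closed convex cone generated by the matrices $X_{\mathcal E}X_{\mathcal E}^\top$ with $\operatorname{rank}X\le r$. The cone of all positive semidefinite matrices on $\mathbf R^{\mathcal E}$ is $\mathcal P$.

We have $\mathcal K_1\subseteq\dots\subseteq\mathcal K_d=\mathcal P$. The cone $\mathcal K_r$ contains $\mathbf EX_{\mathcal E}X_{\mathcal E}^\top$ for every square integrable random $X$ of rank at most $r$. In particular, $(\Gamma'\otimes\Sigma)_{\mathcal E}\in\mathcal K_1$ whenever $\Gamma'\succeq0$.

A *pulse* is a centered random sequence $w=(w_0,\dots,w_L)$ in $\mathbf R^d$ with all moments finite. Its score is
$$Q(w)=\sum_{0\le s<t\le L}\Psi_{t-s-1}w_sw_t^\top.$$
The next algorithm turns any pulse into white noise with covariance $\Sigma$. All of its draws are independent.

**Algorithm 1 (White noise from a pulse).**

**Input:** A pulse $w$, a number $\theta\in(0,1)$ and an integer $R\ge1$.

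1. Take the least $M\ge1$ such that $M^2\theta\lambda_{\min}(\Sigma)\ge(L+1)|\operatorname{Cov}(w)|_2$.
2. For each $\tau\in\mathbf Z$, draw $N_\tau\sim\text{Poisson}(M^{-4})$, copies $w^{(\tau,i)}$ of $w$, and a centered normal vector $g^{(\tau)}$ with covariance $\frac{\theta}{L+1}I_{L+1}\otimes\Sigma-M^{-2}\operatorname{Cov}(w)$. Put
$$W^{(\tau)}=g^{(\tau)}+M\sum_{i=1}^{N_\tau}w^{(\tau,i)}.$$
3. Draw uniform variables $U_t$ and vectors $\gamma_t\sim N(0,\Sigma)$. Let $\chi_t$ indicate that $U_{t-R}$ is the largest of $U_{t-2R},\dots,U_t$. Put $\xi_t=\sqrt{2R+1}\,\chi_t\gamma_t$.
4. Return $\epsilon_t=\sqrt{1-\theta}\,\xi_t+\sum_{k=0}^LW_k^{(t-k)}$.

Step 2 adds a prescribed term to $\Omega_0$. Step 3 uses the hard-core thinning of Matérn (1960) to remove almost all of $\Omega_0$.

## 3 Short range dependent sums of rank-one matrices

As in Zhang (2023), let $\epsilon_t$ be a measurable function of independent variables $\dots,e_{t-1},e_t$. The function may depend on $t$ and $T$. Following Wu (2005), let $\delta_j$ be the supremum, over times and coordinates, of the $m$-norm of the change in $\epsilon_t$ when $e_{t-j}$ is replaced by an independent copy.

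**Definition 2.** The sequence has *memory* $q\ge1$ if each $\epsilon_t$ is a function of $e_{t-q},\dots,e_t$. It is *$(m,\alpha)$-short range dependent* if its coordinates have bounded $m$-norms and $\sum_{j\ge k}\delta_j\le C(1+k)^{-\alpha}$, with bounds that do not depend on $d$ or $T$.

Cutting a dependent sum into blocks shows only that its covariance is close to a rank cone. The usual martingale decomposition is exact, but conditional expectations destroy the rank. The following variant of the resampling argument of Efron and Stein (1981) is exact and keeps the rank small.

**Lemma 1.** *Let $b_k^+$, $k\in\mathbf Z$, be independent, and let $(b_k^-)$ be an independent copy. Let $H=\sum_kf_k(b_{k-1}^+,b_k^+)$ be a finite sum of square integrable vectors. Define*
$$G_k=\frac1{\sqrt8}\sum_{\sigma,\tau\in\{+,-\}}\sigma\big\{f_k(b^\tau_{k-1},b^\sigma_k)+f_{k+1}(b^\sigma_k,b^\tau_{k+1})\big\}.$$
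*Then $\operatorname{Cov}(H)=\sum_k\mathbf EG_kG_k^\top$.*

**Theorem 1.** *Let $\epsilon_t$ be white noise, not necessarily stationary, and let $T>p$.*

1. *If $\epsilon_t$ is a martingale difference sequence, then $\Omega_T\in\mathcal K_1$.*
2. *If $\epsilon_t$ has memory $q$, then $\Omega_T\in\mathcal K_{32q}$. More precisely, with $\Gamma^{(q)}=\mathbb A^{3q}\Gamma(\mathbb A^{3q})^\top$,*
$$\Omega_T-\frac{T-p}T(\Gamma^{(q)}\otimes\Sigma)_{\mathcal E}\in\mathcal K_{32q}.\tag{2}$$
*For martingale differences with memory $q$, the matrix in (2) lies in $\mathcal K_1$.*
3. *If $\epsilon_t$ and $z_t$ are $(m,\alpha)$-short range dependent with $m\ge4$ and $\alpha>1$, then for each $r\ge1$ some $\Omega'\in\mathcal K_r$ satisfies $|\Omega_T-\Omega'|_\infty\le Cr^{-\alpha}$. The constant does not depend on $d$ or $T$.*

**Remark 1.** Part 2 has no error term and involves neither the dimension nor the size of the moments. The covariance matrix alone therefore certifies a lower bound on the memory of the innovations.

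## 4 Asymptotic results

**Assumptions:**

1. The order $p$ is fixed, and $|\Psi_k|_2+|\Psi_k|_{L_1}\le C_0\rho^k$ for all $k\ge0$, where $0<\rho<1$.
2. The eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$.

For fixed $d$, every model of Section 2 satisfies both. For $p=1$ and growing $d$, Assumption 1 follows from the contraction condition in Lemma 1(4) of Zhang (2023). In this section $C$ depends only on $p$, $C_0$ and $\rho$.

**Lemma 2.** *The output of Algorithm 1 is strictly stationary white noise with covariance $\Sigma$ and memory $\max(L,2R)$. It is a martingale difference sequence if the pulse is one. Moreover,*
$$\Omega=\Delta+\mathbf E\,Q(w)_{\mathcal E}Q(w)_{\mathcal E}^\top,\tag{3}$$
*where $\Delta\in\mathcal K_1$ does not depend on the pulse and $|\Delta|_2\le C(\theta+R\rho^{2R})$.*

We first fix $d$, the $A_i$, $\Sigma$ and $\mathcal E$. Let $\mathcal W$ be the set of matrices $\Omega$ produced by strictly stationary white noises with finite memory and covariance $\Sigma$. Let $\mathcal M$ be the subset produced by those that are martingale differences. Recall that $\operatorname{ri}\mathcal P$ is the set of positive definite matrices.

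**Theorem 2.**

1. *We have $\operatorname{ri}\mathcal P\subseteq\mathcal W\subseteq\mathcal P$ and $\operatorname{ri}\mathcal K_1\subseteq\mathcal M\subseteq\mathcal K_1$. If $A_p$ is invertible, then*
$$\mathcal W=\operatorname{ri}\mathcal P,\qquad\mathcal M=\operatorname{ri}\mathcal K_1.$$
2. *$\mathcal K_1=\mathcal P$ if and only if $\mathcal E$ is a forest. The codimension of $\mathcal K_1$ is the number of 4-cycles of $\mathcal E$. If a cycle $\mathcal C$ has $N$ edges, carrying signs $h_e$ with product $-1$, then every $\Omega\in\mathcal K_1$ satisfies*
$$\sum_{e,e'\in\mathcal C}h_eh_{e'}\Omega_{ee'}\le(N-1)\sum_{e\in\mathcal C}\Omega_{ee}.\tag{4}$$
3. *For every $K\ge1$ and every positive definite $G$, there is a white noise with finite memory, periodic in law, such that any $K$ consecutive terms are i.i.d. $N(0,\Sigma)$ and $\Omega=G$.*

Part 3 shows that the freedom in part 1 does not come from heavy tails. It is in the spirit of the tuplewise independent examples of Bradley and Pruss (2009).

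**Remark 2 (Bootstraps with uncorrelated scores).** Suppose that a bootstrap replaces $Z_T$ by a sum of rank-one matrices that are centered and uncorrelated given the data. This covers residual resampling, wild bootstraps with independent multipliers, and simulation from any fitted volatility model. The bootstrap covariance then lies in $\mathcal K_1$.

If $\mathcal E$ has a cycle, Theorem 2 provides one white noise for which every such scheme estimates $\Omega$ inconsistently, however it is tuned. There is no such obstruction for a scalar autoregression, whose graph is a star.

The next result measures the dependence that this freedom requires. Let $q^*(\delta)$ be the least $q$ with the following property: for every $G\in\mathcal P$ with diagonal at most one, some strictly stationary white noise with covariance $\Sigma$ and memory $q$ has $|\Omega-G|_\infty\le\delta$.

**Theorem 3.** *Under Assumptions 1 and 2, for every $d$, every graph $\mathcal E$ and $0<\delta\le1/8$,*
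$$\frac{\mu}{4000}\le q^*(\delta)\le\frac{C\mu}{\delta}.$$
*The lower bound remains true if non-stationary innovations and finite $T$ are allowed.*

In particular, the order of the rank in Theorem 1(2) cannot be improved.

Finally, let the model depend on $T$. Call a sequence $G_T\in\mathcal P$ *regular* if its diagonal entries are bounded and its smallest eigenvalues are bounded away from zero. The largest eigenvalues may diverge.

**Theorem 4.** *Let Assumptions 1 and 2 hold with constants that do not depend on $T$. Fix $m>4$ and $\alpha>1$. The following are equivalent.*

*(a) The maximum degree $\bar\mu$ is bounded.*

*(b) For every regular sequence $G_T$, there are $(m,\alpha)$-short range dependent white noise innovations with covariance $\Sigma$ such that $|\Omega_T-G_T|_\infty\to0$.*

*Under (a), the innovations can be taken strictly stationary, with bounded memory and bounded moments of each order, and with $|\Omega_T-G_T|_\infty=O(1/T)$. The same holds with $\Lambda_T$ in place of $\Omega_T$.*

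**Remark 3.** The processes constructed under (a) satisfy the moment, dependence and non-degeneracy conditions of Zhang (2023). For bounded degrees, the Gaussian vector in that paper's Theorem 3 can therefore have any regular covariance.

For example, $\Lambda=I$ and $\Lambda=\eta I+(1-\eta)\mathbf 1\mathbf 1^\top$ both occur, for any $0<\eta<1$. They give the same standard errors, but the ratio of their simultaneous critical values tends to $\sqrt\eta$ as $|\mathcal E|\to\infty$. Thus the $A_i$, $\Sigma$ and all the standard errors together do not determine the width of the band, even to first order.

## 5 Examples

**Banded models.** In the VAR(1) simulation of Zhang (2023), equation $l$ uses regressors $l-1$ and $l+1$. The graph consists of two paths, and the VAR(2) and VAR(3) designs only add leaves. All three graphs are forests. On these designs, every positive definite covariance is already produced by martingale differences.

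**A ring.** Let $p=1$ and $d\ge3$, and let equation $l$ use regressors $l$ and $l+1$ modulo $d$. The graph is one cycle of length $2d$. Martingale differences impose no linear identity on $\Omega$, but they do impose (4). By Theorem 4, white noise with bounded memory produces every regular sequence.

**A leading series.** Let every equation use its own lag and the lag of series 1. The graph is a tree, so martingale differences suffice for each fixed $d$. The maximum degree is $d$, so the covariance is restricted once uniform moment and dependence bounds are imposed.

**The unrestricted VAR(1).** Here $F$ acts as $X\mapsto\Gamma^{-1}X$ and preserves rank, so $\Lambda$ lies in the same cones as $\Omega$. Martingale differences impose $\binom d2^2$ linear identities on $\Lambda$. Since $(\operatorname{tr}X)^2\le\operatorname{rank}(X)|X|_F^2$, the asymptotic variances satisfy
$$\operatorname{avar}(\operatorname{tr}\widehat A)\le r\sum_{j,l}\operatorname{avar}(\widehat A_{lj}).$$
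Here $r=1$ for martingale differences and $r=32q$ for memory $q$. General white noise brings the ratio of the two variance terms arbitrarily close to $d$.

## 6 Conclusion

Weakening independence to the martingale difference property enlarges the set of covariance matrices from one point to the cone $\mathcal K_1$, up to its boundary. Weakening it further to white noise enlarges the set to all of $\mathcal P$. Cycles of the regressor graph decide whether the second step adds anything. The maximum average degree gives the memory that it requires, and the maximum degree decides whether it is possible uniformly in the dimension.

We have not optimized the constant 32, and we do not know the correct dependence of $q^*(\delta)$ on $\delta$. We also do not know whether Theorem 1(2) extends to $q$-dependent sequences that lack the representation in Definition 2.

## A Proofs of theorems in Section 3

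**Proof of Lemma 1.** Use the Hoeffding decomposition
$$f_k(a,b)=\mathbf Ef_k+\phi_k(a)+\psi_k(b)+\omega_k(a,b).$$
Here $\phi_k$ and $\psi_k$ are centered, and $\omega_k$ has mean zero in each argument. Put $v_k=\psi_k+\phi_{k+1}$, $P_k=\operatorname{Cov}(v_k)$ and $B_k=\operatorname{Cov}(\omega_k)$. By orthogonality, $\operatorname{Cov}(H)=\sum_k(P_k+B_k)$.

In $G_k$, the terms that do not involve $b_k^\sigma$ cancel, which leaves
$$G_k=\frac{v_k(b_k^+)-v_k(b_k^-)}{\sqrt2}+\frac1{\sqrt8}\sum_{\sigma,\tau}\sigma\big\{\omega_k(b_{k-1}^\tau,b_k^\sigma)+\omega_{k+1}(b_k^\sigma,b_{k+1}^\tau)\big\}.$$
These ten terms are orthogonal. Hence $\mathbf EG_kG_k^\top=P_k+\frac12B_k+\frac12B_{k+1}$. Summing over $k$ proves the lemma. ∎

**Proof of Theorem 1.** 1. The matrices $z_{t-1}\epsilon_t^\top$ are centered, uncorrelated and of rank at most one.

2\. Suppose first that $Y_t$ is square integrable, has rank at most one, and is a function of $e_{t-J},\dots,e_t$. Group the $e_t$ into consecutive blocks $b_k$ of length $J$, and let $f_k$ be the sum of the $Y_t$ over block $k$. Then $f_k$ is a function of $(b_{k-1},b_k)$ with rank at most $J$. Each $G_k$ in Lemma 1 has rank at most $8J$, so
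$$\operatorname{Cov}\Big(\sum_{t=p+1}^T(Y_t)_{\mathcal E}\Big)\in\mathcal K_{8J}.\tag{5}$$

Now write $z_{t-1}\epsilon_t^\top=Y_t+Y_t'$ with $Y_t=\sum_{k=1}^{3q}\Psi_{k-1}\epsilon_{t-k}\epsilon_t^\top$. If four time points span more than $3q$, two consecutive ones are more than $q$ apart. The corresponding innovations then split into two independent groups, and their joint cumulant vanishes. So for $t-s>3q$ and $s'<t'$, the white noise property gives
$$\operatorname{Cov}(\epsilon_{s,a}\epsilon_{t,b},\,\epsilon_{s',a'}\epsilon_{t',b'})=\Sigma_{aa'}\Sigma_{bb'}1\{s=s',\,t=t'\}.$$
Therefore $\sum_tY_t'$ is uncorrelated with $\sum_tY_t$. Its covariance is
$$(T-p)\sum_{k\ge3q}\Psi_k\Sigma\Psi_k^\top\otimes\Sigma=(T-p)\,\Gamma^{(q)}\otimes\Sigma.$$
The matrix in (2) thus equals $T^{-1}\operatorname{Cov}(\sum_t(Y_t)_{\mathcal E})$, and (5) applies with $J=4q$. For martingale differences, the $Y_t$ are centered and uncorrelated, so this matrix lies in $\mathcal K_1$.

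3\. Let $\mathbf E_t^j$ denote expectation given $e_{t-j},\dots,e_t$. Let $y_t=(a^\top z_{t-1})(b^\top\epsilon_t)$, where $|a|_1=|b|_1=1$. By Hölder's inequality, its dependence measures $\delta'_j$ in the 2-norm satisfy $\sum_{j>J}\delta_j'\le CJ^{-\alpha}$.

For fixed $j$, the variables $(\mathbf E_t^j-\mathbf E_t^{j-1})y_t$ are orthogonal in $t$ and have norm at most $\delta_j'$. Hence, for $J\ge1$,
$$\Big\|\sum_t(y_t-\mathbf E_t^Jy_t)\Big\|_2\le C\sqrt T\,J^{-\alpha}.\tag{6}$$
The variables $\mathbf E_t^Jy_t$ are centered and $J$-dependent, so also
$$\Big\|T^{-1/2}\sum_ty_t\Big\|_2\le\sqrt{2J+1}\,\sup_t\|y_t\|_2+CJ^{-\alpha}.\tag{7}$$
In particular, $|\Omega_T|_\infty\le C$.

Put $Y_t=(\mathbf E_t^Jz_{t-1})(\mathbf E_t^J\epsilon_t)^\top$. Then
$$\mathbf E_t^J(z_{t-1}\epsilon_t^\top)-Y_t=\mathbf E_t^J\big[(z_{t-1}-\mathbf E_t^Jz_{t-1})(\epsilon_t-\mathbf E_t^J\epsilon_t)^\top\big].$$
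These matrices are $J$-dependent, and their entries have 2-norm at most $CJ^{-2\alpha}$. Together with (6), this shows that each entry of $Z_T-T^{-1/2}\sum_tY_t$ has standard deviation at most $C(J^{-\alpha}+J^{1/2-2\alpha})\le CJ^{-\alpha}$.

Thus $\Omega'=T^{-1}\operatorname{Cov}(\sum_t(Y_t)_{\mathcal E})$ satisfies $|\Omega_T-\Omega'|_\infty\le CJ^{-\alpha}$, and $\Omega'\in\mathcal K_{8J}$ by (5). Take $J=\lfloor r/8\rfloor$ if $r\ge8$, and take $\Omega'=0$ otherwise. ∎

## B Proofs of theorems in Section 4

The matrix $\Phi=(\Psi_0,\dots,\Psi_{p-1})$ is block upper triangular with identity diagonal blocks. Each principal submatrix therefore satisfies $(\Phi_{\mathcal B}-I)^p=0$, and Assumption 1 gives
$$|\Phi_{\mathcal B}^{-1}|_2+|\Phi_{\mathcal B}^{-1}|_{L_1}\le C.\tag{8}$$
Since $\Gamma=\sum_k\Psi_k\Sigma\Psi_k^\top\succeq\Phi(I_p\otimes\Sigma)\Phi^\top$, the eigenvalues of $\Gamma$ lie in $[1/C,C]$.

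**Proof of Lemma 2.** For a centered stationary sequence $\epsilon$ with memory $q$, put $z_t=\sum_k\Psi_k\epsilon_{t-k}$. Let $\kappa_h(\epsilon)$ be the matrix on $\mathcal E$ with entries $\operatorname{cum}(z_{-1,j},\epsilon_{0,l},z_{h-1,j'},\epsilon_{h,l'})$. It vanishes for $|h|>3q$.

The sum $\kappa=\sum_h\kappa_h$ is additive over independent sequences, homogeneous of degree four, and zero for Gaussian sequences. For white noise with covariance $\Sigma$, expanding fourth moments in cumulants gives
$$\Omega_T=\frac{T-p}T\,\Omega_0+\sum_h\frac{(T-p-|h|)_+}T\,\kappa_h(\epsilon),\qquad\Omega=\Omega_0+\kappa(\epsilon).\tag{9}$$

In Algorithm 1, $\operatorname{Cov}(W^{(\tau)})=\frac\theta{L+1}I_{L+1}\otimes\Sigma$. So $\eta_t=\sum_kW_k^{(t-k)}$ is white noise with covariance $\theta\Sigma$. The sequence $\xi_t$ is a martingale difference with covariance $\Sigma$. This proves the first assertion.

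If $w$ is a martingale difference, then $\operatorname{Cov}(w)$ is block diagonal, and $g^{(\tau)}$ has independent blocks. The output is then a martingale difference for the following filtration. All $U_s$ and $N_\tau$ are known from the start, $\gamma_t$ is revealed at time $t$, and $w_k^{(\tau,i)}$ and $g_k^{(\tau)}$ are revealed at time $\tau+k$.

The fourth cumulants of a compound Poisson sum equal its rate times the fourth moments of a summand. So the fourth cumulants of $W^{(\tau)}$ are the fourth moments of $w$. Extend $w$ by zero, and put $q_t=(\sum_{s<t}\Psi_{t-s-1}w_sw_t^\top)_{\mathcal E}$. Then $\kappa_h(\eta)=\sum_t\mathbf Eq_tq_{t+h}^\top$, and hence $\kappa(\eta)=\mathbf EQ(w)_{\mathcal E}Q(w)_{\mathcal E}^\top$.

By (9), equation (3) holds with
$$\Delta=\{1-(1-\theta)^2\}\Omega_0+(1-\theta)^2\,\Omega(\xi),$$
where
$$\Omega(\xi)=(2R+1)^2\sum_{k\ge1}\mathbf E(\chi_0\chi_k)\,(\Psi_{k-1}\Sigma\Psi_{k-1}^\top\otimes\Sigma)_{\mathcal E}.$$
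We have $\chi_0\chi_k=0$ almost surely for $1\le k\le R$, and $\mathbf E\chi_0\chi_k\le1/(2R+1)$ for all $k$. The assertions on $\Delta$ follow. ∎

The next lemma supplies the pulses for the white noise constructions.

**Lemma B.1.** *Let $G\in\mathcal P$ have diagonal at most one, and let $N\ge1$. There is a pulse with $L=N+p-1$ such that*
$$\mathbf EQ(w)_{\mathcal E}Q(w)_{\mathcal E}^\top=G+\Xi(G),$$
*where $\Xi(G)\succeq0$ is continuous in $G$, and*
$$|\Xi(G)|_\infty\le C\mu/N,\qquad|\Xi(G)|_2\le C\bar\mu^3/N.$$
*Moreover, $|\operatorname{Cov}(w)|_2\le C\bar\mu^{3/2}$, and $\|w_{t,c}\|_m\le C_m\bar\mu^{1/4}$ for every $m$.*

**Proof.** Let $X\sim N(0,G)$. Define $Y\in\mathbf R^{pd\times d}$, supported on $\mathcal E$, by $Y_{\mathcal B_l,l}=\Phi_{\mathcal B_l}^{-1}X_{\mathcal B_l,l}$. Then $(\Phi Y)_{\mathcal E}=X$. By (8), the entries of $Y$ are centered normal with variance at most $C$.

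Every subgraph has a vertex of degree at most $\mu$. Remove such vertices one at a time, assigning to each its remaining edges. This splits $Y=Y'+Y''$, where each column of $Y'$ and each row of $Y''$ has at most $\mu$ nonzero entries. Let $Y'_i$ and $Y''_i$, $i\le p$, be their $d\times d$ blocks.

Let $g_t^{(i)},h_t^{(i)}$ be i.i.d. $N(0,I_d)$ and independent of $X$ for $0\le t<N$, and let them be zero for other $t$. With $a=\mu^{1/4}$, put
$$w_t=\frac1{\sqrt N}\sum_{i=1}^p\Big\{a\,g_t^{(i)}+a^{-1}Y_i'^\top g_{t-i}^{(i)}+a^{-1}Y_i''h_t^{(i)}+a\,h_{t-i}^{(i)}\Big\}.$$
Given $X$, this sequence is centered, Gaussian and $p$-dependent. The sum $\sum_s\mathbf E(w_sw_{s+i}^\top\mid X)$ equals $Y_i'+Y_i''$ for $1\le i\le p$, and vanishes for $i>p$. Thus
$$\mathbf E(Q(w)_{\mathcal E}\mid X)=(\Phi Y)_{\mathcal E}=X.$$
The stated identity follows with $\Xi(G)=\mathbf E\operatorname{Cov}(Q(w)_{\mathcal E}\mid X)$. This is the mean of a polynomial in $X$, and hence a polynomial in $G$.

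We have $\operatorname{Var}(w_{t,c}\mid X)\le V_c/N$, where
$$V_c=\sum_{i=1}^p\big\{2a^2+a^{-2}|(Y_i')_{\cdot c}|^2+a^{-2}|(Y_i'')_{c\cdot}|^2\big\},\qquad\|V_c\|_m\le C_m\sqrt\mu.$$
This gives the moment bound.

*Entrywise bound.* By Wick's formula, $\operatorname{Var}(\sum_tw_{t-k,c}w_{t,l}\mid X)$ is a sum of at most $2(2p+1)(L+1)$ nonzero products of covariances. Each is at most $V_cV_l/N^2$ in absolute value. The mean of this variance is therefore at most $C\mu/N$. Now
$$Q(w)_{jl}=\sum_{k\ge1}\sum_c(\Psi_{k-1})_{jc}\sum_tw_{t-k,c}w_{t,l}.$$
Minkowski's inequality and Assumption 1 bound the diagonal of $\Xi(G)$ by $C\mu/N$. Since $\Xi(G)\succeq0$, the same bound holds for all entries.

*Spectral bound.* Each scalar coordinate of $g$ or $h$ enters at most $\bar\mu+1$ coordinates of $w$. By the Cauchy–Schwarz inequality, $\operatorname{Cov}(w\mid X)\preceq D$, where $D$ is diagonal with entries $(\bar\mu+1)V_c/N$. Taking means bounds $|\operatorname{Cov}(w)|_2$.

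Let $H$ be supported on $\mathcal E$, with $|H|_F=1$. Then $\operatorname{tr}(H^\top Q(w))=w^\top Bw$, where $B$ has blocks $\Psi_{t-s-1}^\top H$ for $s<t$ and zero blocks elsewhere. Assumption 1 gives $|B|_F^2\le CN$. Consequently,
$$\mathbf E\operatorname{Var}(w^\top Bw\mid X)\le2\,\mathbf E\operatorname{tr}(BDB^\top D)\le2|B|_F^2\max_{u,v}\mathbf ED_{uu}D_{vv}\le C\bar\mu^3/N.\qquad∎$$

**Proof of Theorem 4.** *(a) implies (b).* Let $G_T\succeq cI$ have diagonal at most $b$. Apply Lemma B.1 to $G/b$, and multiply the pulse by $b^{1/4}$. Its score then has second moment $G+b\,\Xi(G/b)$.

Choose $\theta$, $R$ and $N$ so that $|\Delta|_2\le c/2$ and $b|\Xi(\cdot)|_2\le c/2$. The choice depends only on $b$, $c$, the bound on $\bar\mu$ and the constants in the assumptions. The continuous map
$$G\longmapsto G_T-\Delta-b\,\Xi(G/b)$$
sends the compact convex set $\{0\preceq G\preceq G_T\}$ into itself. By Brouwer's theorem it has a fixed point. For the corresponding pulse, (3) gives $\Omega=G_T$ exactly.

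By Lemma B.1, the number $M$ in Algorithm 1 is bounded. The output thus has bounded memory and bounded moments of each order, so it is $(m,\alpha)$-short range dependent. By Assumption 1 the same is true of $z_t$, apart from the finite memory. The entries of $\kappa_h$ are therefore bounded, and (9) gives $|\Omega_T-\Omega|_\infty=O(1/T)$.

The blocks of $F$ have bounded size and eigenvalues in $[1/C,C]$. So $F^{-1}G_TF^{-1}$ is regular, which gives the statement for $\Lambda_T$.

*(b) implies (a).* Suppose that $\bar\mu\to\infty$ along a subsequence, and take $G_T=I+\mathbf 1\mathbf 1^\top$. Average $Z_T$ over the edges at a vertex of degree $\bar\mu$. By (b), the variance of this average tends to one.

The average equals $T^{-1/2}\sum_ty_t$, where
$$y_t=(a^\top z_{t-1})(b^\top\epsilon_t),\qquad|a|_1=|b|_1=1,\qquad\min(|a|_2,|b|_2)=\bar\mu^{-1/2}.$$
The dependence measures of $z_t$ are at most $C_0\sum_{k\le j}\rho^k\delta_{j-k}$, so $z_t$ is $(m,\alpha)$-short range dependent. Both factors of $y_t$ have bounded $m$-norm, and one has 2-norm $O(\bar\mu^{-1/2})$. Since $m>4$, interpolation shows that its 4-norm tends to zero.

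Hence $\sup_t\|y_t\|_2\to0$. Letting first $T\to\infty$ and then $J\to\infty$ in (7), we find that the variance tends to zero. This is a contradiction. ∎

**Proof of Theorem 3.** For the upper bound, use the pulse of Lemma B.1 in Algorithm 1, with $N=\lceil C\mu/\delta\rceil$, $\theta=\delta/C$ and $R=\lceil C\log(1/\delta)\rceil$. For large $C$, this gives $|\Omega-G|_\infty\le|\Delta|_2+|\Xi(G)|_\infty\le\delta$.

For the lower bound we count sign patterns, as in Alon et al. (1985). Warren (1968) proved that $N\ge v$ real polynomials of degree at most two in $v$ variables realize at most $(8eN/v)^v$ sign vectors in $\{\pm1\}^N$.

Take a subgraph $\mathcal H$ with $N$ edges and $V$ vertices such that $2N/V=\mu$. Suppose that $q<\mu/4000$, and put $r=32q$ and $v=rV$. Then $N/v\ge60$.

The restrictions to $\mathcal H$ of matrices of rank at most $r$ have entries $a_j^\top b_l$ with $a_j,b_l\in\mathbf R^r$. These are $N$ quadratic polynomials in $v$ variables. Since $\log(8ey)<y/8$ for $y\ge60$, they realize fewer than $e^{N/8}$ sign vectors.

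By Hoeffding's inequality, a uniform $h\in\{\pm1\}^{\mathcal H}$ agrees with a given sign vector in at least $3N/4$ places with probability at most $e^{-N/8}$. So some $h$ agrees with every realized sign vector in fewer than $3N/4$ places.

Let $x$ be such a restriction with no zero entry. Replacing $x$ by $-x$ if necessary, assume $h^\top x\ge0$. Dropping the negative terms and applying the Cauchy–Schwarz inequality gives $(h^\top x)^2\le\frac34N|x|^2$. By continuity this holds for all restrictions. Theorem 1(2) now shows that every white noise with memory $q$ satisfies
$$h^\top(\Omega_T)_{\mathcal H}h\le\tfrac34N\operatorname{tr}(\Omega_T)_{\mathcal H},$$
and the same holds for $\Omega$.

Extend $h$ by zero and take $G=hh^\top$. If $\Omega_T$ or $\Omega$ were within $1/8$ of $G$ entrywise, we would obtain $\frac78N^2\le\frac{27}{32}N^2$, which is false. ∎

**Proof of Theorem 2.** 1. The first half of the proof of Theorem 4, applied to a fixed model, gives $\operatorname{ri}\mathcal P\subseteq\mathcal W$. Theorem 1(1) gives $\mathcal M\subseteq\mathcal K_1$.

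Let $\mathcal N$ be the set of matrices $\mathbf EQ(w)_{\mathcal E}Q(w)_{\mathcal E}^\top$ over martingale difference pulses with $L=p$. Pulses can be scaled and mixed, so $\mathcal N$ is a convex cone. It is contained in $\mathcal K_1$.

Given $u\in\mathbf R^{pd}$ and $v\in\mathbf R^d$, write $u=\sum_{s<p}\Psi_{p-1-s}a_s$, which is possible because $\Phi$ is invertible. Let $\sigma_0,\dots,\sigma_p$ be independent random signs, and let $\iota$ indicate that $\sigma_0=\dots=\sigma_{p-1}=1$. Put
$$w_s=\tau\sigma_sa_s\quad(s<p),\qquad w_p=\tau^{-1}2^{p/2}\iota\,\sigma_pv.$$
This is a martingale difference pulse, and $Q(w)=2^{p/2}\iota\,\sigma_puv^\top+O(\tau^2)$. Letting $\tau\to0$ shows that the closure of $\mathcal N$ is $\mathcal K_1$. By convexity, $\operatorname{ri}\mathcal K_1\subseteq\mathcal N$.

Let $G\in\operatorname{ri}\mathcal K_1$. Since $\Delta\in\mathcal K_1$ can be made arbitrarily small, we can arrange that $G-\Delta\in\operatorname{ri}\mathcal K_1$. Lemma 2 then gives $G\in\mathcal M$.

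If $A_p$ is invertible, so is $\mathbb A$, and $\Gamma^{(q)}\succ0$. Then (2) shows that every element of $\mathcal W$ is positive definite.

To get $\mathcal M\subseteq\operatorname{ri}\mathcal K_1$ from (2), it suffices to show that $(\Gamma^{(q)}\otimes\Sigma)_{\mathcal E}\in\operatorname{ri}\mathcal K_1$. Take a linear functional that is nonnegative on $\mathcal K_1$ and vanishes at this point. Its value at $(uv^\top)_{\mathcal E}(uv^\top)_{\mathcal E}^\top$ is a nonnegative polynomial in $(u,v)$. This polynomial has mean zero for independent $u\sim N(0,\Gamma^{(q)})$ and $v\sim N(0,\Sigma)$, so it is identically zero. The functional therefore vanishes on all of $\mathcal K_1$, as required.

2\. Let $\mathcal E$ be a forest, and let $x\in\mathbf R^{\mathcal E}$ have no zero entry. The equations $u_jv_l=x_{jl}$ can be solved successively, starting from a root of each tree. Such $x$ are dense, so $\mathcal K_1=\mathcal P$.

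On a cycle, $x_{jl}=u_jv_l$ gives $\prod_ex_e=\prod_ju_j^2\prod_lv_l^2\ge0$. Hence $\prod_eh_ex_e\le0$. As $N$ is even, the numbers $h_ex_e$ are neither all positive nor all negative. Therefore $(\sum_eh_ex_e)^2\le(N-1)\sum_ex_e^2$, which proves (4). The matrix $hh^\top\in\mathcal P$ violates (4).

The entries of a generator of $\mathcal K_1$ are the monomials $u_ju_{j'}v_lv_{l'}$. Two different unordered pairs of edges give the same monomial exactly when they are the two perfect matchings of a 4-cycle. Distinct monomials are linearly independent, which gives the codimension.

3\. Let $\ell>\max(K,p)$, and let $\nu$ be the law of a segment $w$ of $\ell$ i.i.d. $N(0,\Sigma)$ vectors. Under $\nu$, the vector $S(w)=\ell^{-1/2}Q(w)_{\mathcal E}$ is centered with positive definite covariance.

Let $\pi$ be a joint law of $N$ segments, each with marginal $\nu$. Divide time into independent periods of $2N$ segments. In each period, fill the odd-numbered segments with one draw from $\pi$, and the even-numbered ones with an independent draw. Then multiply each segment by its own independent random sign.

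The result is white noise with finite memory. Neighbouring segments are independent, so any $K$ consecutive terms are i.i.d. normal.

Group the terms $\Psi_{t-s-1}\epsilon_s\epsilon_t^\top$ of the score by the segments $b\le b'$ that contain $s$ and $t$. The signs make the groups with $b<b'$ orthogonal to each other and to those with $b=b'$. By the Cauchy–Schwarz inequality, their entries have 2-norm at most $C\rho^{\ell(b'-b-1)}$. Hence
$$\Omega(\pi)=\frac1N\operatorname{Cov}_\pi\Big(\sum_{b=1}^NS(w^{(b)})\Big)+O(1/\ell),\tag{10}$$
uniformly in $N$ and $\pi$. Moreover, $\Omega(\pi)$ is affine in $\pi$, because each second moment involves either one draw from $\pi$ or two independent segments.

Next fix $G'\in\mathcal P$ and a bounded centered vector $X$ with covariance $G'$. Partition the space of segments into finitely many cells $c$ with probabilities $\nu_c>0$, and put $s_c=\mathbf E(S\mid c)$. For a fine partition, $\bar\Omega=\sum_c\nu_cs_cs_c^\top$ is invertible and arbitrarily close to $\operatorname{Cov}(S)$.

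For large $N$, the numbers
$$m_c=N\nu_c\big(1+N^{-1/2}s_c^\top\bar\Omega^{-1}X\big)$$
are nonnegative. They satisfy $\sum_cm_c=N$, $\mathbf Em_c=N\nu_c$ and $\sum_cm_cs_c=\sqrt NX$.

Round them to integers $n_c$ by counting the points of a uniformly shifted copy of $\mathbf Z$ in consecutive intervals of lengths $m_c$. This preserves their sum and their means, and $|n_c-m_c|\le1$. Assign $n_c$ positions to cell $c$, in uniformly random order. Then draw the segments independently from $\nu$ conditioned on their cells.

Each segment has law $\nu$, and the first term of (10) equals
$$\frac1N\operatorname{Cov}\Big(\sum_cn_cs_c\Big)+\operatorname{Cov}(S)-\bar\Omega=G'+O(N^{-1/2})+\operatorname{Cov}(S)-\bar\Omega.$$

Finally, place $G$ in the interior of a simplex with vertices in $\mathcal P$. Choose $\ell$, then the partition, then a common $N$, so that each vertex is approximated by some $\Omega(\pi)$. If the approximations are close enough, their convex hull contains $G$. The corresponding mixture of the laws $\pi$ has $\Omega=G$. ∎
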